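# The optimal number of rounds for convex feasibility with parallel calls to a separation oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a convex set $S\subseteq\mathbb R^n$ lies in a ball of radius $2^L$, contains a ball of radius $2^{-L}$, and is given by a separation oracle. Vaidya's algorithm finds a point of $S$ with $O(nL)$ successive calls. We determine how many rounds are needed when $k$ calls may be made in each round. For large $n$, for $2\log_2 n\le L\le e^{\sqrt n}$ and for every $k$, the answer is $\Theta(1+nL/\varphi)$, where
$$\varphi=\max\{1,\ \min\{(\ln k)^2/n,\ \ln k\}\}.$$
In particular, $e^{\sqrt n}$ simultaneous calls save only a constant factor. The lower bound holds for deterministic algorithms, and for randomized ones if the oracle's choice of hyperplane may depend on the round.

The upper bound rests on a new theorem about log-concave measures: all convex sets of measure at least $e^{-t}$, $t\ge1$, can be pierced by $\exp(O(\sqrt{nt}+t))$ points. We also find the exact rate of volume decrease for $k$ between a quasi-polynomial in $n$ and $\exp(o(n^{1/3}))$. For every convex body, the best guaranteed factor per round tends to $1/2$.

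*Keywords:* Convex programming; Cutting planes; Parallel complexity; Weak nets; Log-concave measures

## 1. Introduction

A separation oracle for a closed convex set $S\subseteq\mathbb R^n$ takes a point $z$. It either reports that $z\in S$ or returns a nonzero vector $v$ such that $v^{\mathrm T}x\ge v^{\mathrm T}z$ for all $x\in S$. As in Vaidya [22], we assume that $S$ lies in the ball of radius $2^L$ about the origin and contains some ball of radius $2^{-L}$. The task is to find a point of $S$.

A cutting plane method keeps a region containing $S$, tests a point, and discards the part of the region excluded by the answer. Testing the centroid reduces the volume by a factor $1-1/e$ or better [5,11,17]. Vaidya [22] obtained a constant factor with a point that is cheap to compute. His bound of $O(nL)$ calls is optimal [16], and later work has reduced the arithmetic between calls [7,10,25].

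When calls are the main expense, one would like to make many of them at once. An algorithm of *width* $k$ tests up to $k$ points in each round and uses all the answers. How fast can the region then be made to shrink? We answer this for all $k$, up to absolute constants, assuming that $n$ is large and $2\log_2n\le L\le e^{\sqrt n}$.

| Width | Optimal number of rounds |
|---|---|
| $\ln k\le\sqrt n$ | $\Theta(nL)$ |
| $\sqrt n\le\ln k\le n$ | $\Theta(n^2L/(\ln k)^2)$ |
| $n\le\ln k$ | $\Theta(1+nL/\ln k)$ |

In part of the first range we also obtain the exact constant. One test point cannot in general guarantee that the volume is halved: for a simplex the best factor tends to $1-1/e$. We show that quasi-polynomially many points guarantee a factor $1/2+\delta$ in every convex body. We also show that $\exp(o(n^{1/3}))$ points cannot guarantee a factor below $1/2-\delta$ in any convex body.

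We turn to earlier work. Methods that add several cuts at a time have been analyzed, for example by Ye [24]. Nemirovski [15] introduced the study of parallel oracle complexity. For oracles that return function values and subgradients, Bubeck, Jiang, Lee, Li and Sidford [3] proved that about $\sqrt n$ rounds are needed at polynomial width. For separation oracles there is an elementary lower bound of order $nL/\ln(k+1)$, obtained by slicing a box along one coordinate in each round. To our knowledge no better general lower bound was known. At $\ln k=\sqrt n$ our bound is larger by a factor of order $\sqrt n$.

A set of points that meets every convex set of measure at least $\varepsilon$ is called a weak $\varepsilon$-net [1]. The known general constructions [1,19] have size at least exponential in the dimension, and those for volume [6] also treat the dimension as fixed. Matoušek [14] showed that $e^{\Omega(\sqrt n)}$ points may be needed for constant $\varepsilon$. As a byproduct, we match his bound for all log-concave measures and determine the dependence on $\varepsilon$.

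The threshold $\ln k=\sqrt n$ has a simple explanation, whose first half is Matoušek's. Think of the uniform measure on the region as a standard Gaussian. A test point much farther than $\sqrt{\ln k}$ from the center can be cut off at a negligible loss of volume. All the other test points project to an interval of length $O(\ln k/\sqrt n)$ on a random line, so one nearly central cut disposes of them.

For the converse, we test averages of $q$ random points of the region. Such an average falls in a given convex set of measure $e^{-t}$ with probability at least $e^{-qt}$. We prove that cutting it off typically costs a fraction $e^{-O(n/q)}$ of the volume. The two exponents balance at $q=\sqrt{n/t}$.

The results have three limitations. They count rounds, and the arithmetic of our deterministic algorithms is not bounded; Section 5 gives a randomized implementation of the main one. The lower bounds do not apply to oracles that also reveal values of a convex function defining $S$. Finally, we do not settle the case of randomized algorithms facing an oracle that is a fixed function of the test point.

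Section 2 states the main theorem and the algorithm. Section 3 states two theorems on the choice of test points. Sections 4 and 5 treat optimization and two variants. Section 6 develops the required properties of log-concave measures, and Section 7 constructs the hard instances. The theorems are proved in Section 8.

## 2. An overview

We write $|x|$ for the Euclidean norm and $B(x,r)$ for a closed ball. An algorithm *finishes* in the first round in which it tests a point of $S$. An algorithm that outputs an untested point can test it in one more round. Put
$$\varphi(n,k)=\max\{1,\ \min\{(\ln k)^2/n,\ \ln k\}\}.$$

**Theorem 1.**

(a) *For all $n,k,L\ge1$ there is a deterministic algorithm of width $k$ that finishes in $O(1+nL/\varphi(n,k))$ rounds, whichever correct answers the oracle gives.*

(b) *There are absolute constants $n_0$ and $c_0>0$ with the following property. Let $n\ge n_0$ and $2\log_2n\le L\le e^{\sqrt n}$. For every randomized algorithm of width $k$ there are a ball $S\subseteq B(0,2^L)$ of radius at least $2^{-L}$ and a correct oracle for $S$ such that, with probability at least $9/10$, the algorithm does not finish within $c_0nL/\varphi(n,k)$ rounds. The answers depend only on the test point and the number of the round. If the algorithm is deterministic, they can be made to depend on the test point alone.*

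Let $\mu$ be a probability measure on $\mathbb R^n$. We call a finite set $Q$ an *$\varepsilon$-net* for $\mu$ if it meets the interior of every convex set $K$ with $\mu(K)\ge\varepsilon$.

The algorithm has a parameter $t\ge 1$. It starts with $P=B(0,2^L)$ and repeats the following steps.

1. Choose an $e^{-t}$-net $Q$ for the uniform measure on $P$.
2. Test all points of $Q$, and stop if one belongs to $S$.
3. Otherwise let $v_z$ be the answer at $z$, and set
$$P\leftarrow P\cap\{x:\ v_z^{\mathrm T}x\ge v_z^{\mathrm T}z\ \text{ for all } z\in Q\}.$$

*Bounding the number of rounds*

The interior of the new region misses $Q$, so each unsuccessful round multiplies the volume by at most $e^{-t}$. The region always contains $S$, so its volume is always at least $2^{-2nL}$ times the initial volume. The number of rounds is therefore at most
$$1+(2\ln2)\,nL/t. \tag{2.1}$$
It remains to find how large $t$ can be when $|Q|\le k$.

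## 3. Choosing the test points

By a log-concave measure we mean a probability measure with a log-concave density. The uniform measure on a convex body is an example.

**Theorem 2.** *There is an absolute constant $C_0$ such that every log-concave measure $\mu$ on $\mathbb R^n$ has, for every $t\ge1$, an $e^{-t}$-net $Q$ with*
$$\ln|Q|\le C_0(\sqrt{nt}+t).$$
*With probability at least $1-1/e$, such a net is obtained by taking $\lfloor e^{C_0(\sqrt{nt}+t)}\rfloor$ independent points, each the average of $q=1+\lceil\sqrt{n/t}\,\rceil$ independent samples from $\mu$.*

*Conversely, for $t\ge10$, every $e^{-t}$-net for the standard Gaussian measure has $\ln|Q|=\Omega(\sqrt{nt}+t)$.*

For a convex body $P$, define the best guaranteed volume ratio at width $k$ by
$$\rho(P,k)=\inf_{|Q|\le k}\ \sup\left\{\frac{\operatorname{vol}K}{\operatorname{vol}P}:\ K\subseteq P\text{ convex},\ Q\cap\operatorname{int}K=\emptyset\right\}.$$

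**Theorem 3.** *For every $\delta\in(0,1/2)$ there is a constant $C_\delta$ such that the following hold for all $n\ge C_\delta$ and all convex bodies $P\subseteq\mathbb R^n$.*

(a) *If $\ln k\ge(\ln n)^{C_\delta}$, there is a set of at most $k$ points that meets the interior of every convex $K\subseteq P$ with $\operatorname{vol}K>(1/2+\delta)\operatorname{vol}P$.*

(b) *If $\ln k\le n^{1/3}/C_\delta$, every set of $k$ points misses the interior of some convex body $K\subseteq P$ with $\operatorname{vol}K\ge(1/2-\delta)\operatorname{vol}P$.*

*When both conditions on $k$ hold, $|\rho(P,k)-1/2|\le\delta$.*

The proof of (a) uses $n^{(2\beta)^{O_\delta(1)}}$ points, where $\beta$ is the Poincaré constant of $P$ in isotropic position. A dimension-free bound on $\beta$, which is the assertion of the Kannan–Lovász–Simonovits conjecture, makes this number polynomial in $n$.

## 4. The convex optimization problem

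In the optimization problem of [22], a convex function $g$ is to be minimized over $S$. At a feasible point $z$ that is not a minimizer, we obtain a nonzero $v$ with $\{x:g(x)\le g(z)\}\subseteq\{x:v^{\mathrm T}x\ge v^{\mathrm T}z\}$. The set $S_\gamma$ of feasible points within $\gamma$ of the optimal value is assumed to contain a ball of radius $2^{-L}$.

The reduction in [22, Section 4] applies at any width. Use the oracle for $S$ at infeasible test points and the oracle for $g$ at feasible ones. Until a point of $S_\gamma$ is tested, every answer is a correct separating vector for $S_\gamma$. After the number of rounds in Theorem 1(a), the best feasible test point therefore lies in $S_\gamma$.

Conversely, feasibility is the case in which $g$ is linear and $\gamma$ is large. Both parts of Theorem 1 thus hold for this optimization problem.

## 5. Variants

*A promise on the volume*

Suppose we know only that $S$ lies in a given convex body $P_0$ and that $\operatorname{vol}S\ge2^{-V}\operatorname{vol}P_0$. Let $T^*$ be the least worst-case number of rounds of a deterministic algorithm of width $k$. If $n$ and $k$ satisfy all the conditions of Theorem 3, then
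$$\frac{V}{\log_2\frac1{1/2-\delta}}\ \le\ T^*\ \le\ 1+\frac{V}{\log_2\frac1{1/2+\delta}}. \tag{5.1}$$
Thus the leading constant is that of bisection on a line.

The upper bound follows by using the points of Theorem 3(a) in Step 1. For the lower bound, let the oracle keep a convex body, initially $P_0$. In each round it replaces this body by the one in Theorem 3(b), and it returns vectors separating the test points from the interior of the new body. If $(1/2-\delta)^T>2^{-V}$, then after $T$ rounds a slightly shrunken copy of the body is an admissible set $S$. It contains no test point and is consistent with all the answers.

*A randomized implementation*

The nets of Theorem 2 can be generated by approximate sampling. The set $\{x:B(x,2^{-L-1})\subseteq P\}$ has an explicit description and contains a ball of radius $2^{-L-1}$. The algorithm of [22] therefore finds a ball inside $P$ without calling the oracle for $S$. Given this ball, random walks sample from $P$ within total variation distance $1/(10kq)$ in polynomial time [12].

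The resulting set $Q$ is a net with probability at least $1-1/e-1/10>1/2$. A failure does not affect the inclusion $S\subseteq P$. The expected number of rounds is thus at most twice (2.1). The arithmetic per round is polynomial in $n$, $k$, $L$ and the number of stored cuts.

## 6. Properties of log-concave measures

For a convex set $P$ with $\mu(P)>0$, let $\mu_P$ denote $\mu$ conditioned on $P$. The *depth* of $x$ with respect to a measure $\nu$ is
$$d_\nu(x)=\inf\{\nu(H):\ H\text{ is a closed halfspace containing }x\}.$$

Lemmas 1 and 2 are used for Theorem 2. Lemma 1 says that an average of a few samples is deep.

**Lemma 1.** *Let $\nu$ be log-concave on $\mathbb R^n$, and let $Y$ be the average of $q\ge2$ independent samples from $\nu$. With probability at least $1/2$,*
$$d_\nu(Y)\ge\tfrac14e^{-4n/(q-1)}.$$

Lemma 2 replaces the family of all large convex sets by a finite family.

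**Lemma 2.** *Let $\mu$ be log-concave, $t\ge1$, $\varepsilon=e^{-t}$ and $0<\eta<1$. There is a finite family $\mathcal P$ of polyhedra, each of measure at least $3\varepsilon/4$, with*
$$\ln|\mathcal P|=O\!\left(\frac{nt}{\eta}\Big(t+\ln\frac1\eta\Big)\right)$$
*and with the following property. For every convex $K$ with $\mu(K)\ge\varepsilon$ there is $P'\in\mathcal P$ such that*
$$\{x:d_{\mu_{P'}}(x)\ge\eta\}\subseteq\operatorname{int}K.$$

Lemmas 3 and 4 are used for Theorem 3. In both, $X$ is uniform on a convex body in $\mathbb R^n$, $n\ge2$, and is *isotropic*: its mean is zero and its covariance is the identity. Its Poincaré constant $\beta\ge1$ is the least number with $\operatorname{Var}f(X)\le\beta\,\mathbb E|\nabla f(X)|^2$ for all smooth $f$. Put $\Lambda(\theta)=\ln\mathbb Ee^{\theta^{\mathrm T}X}$, and let $\kappa_j=\nabla^j\Lambda(0)$ be the $j$th cumulant tensor.

**Lemma 3.** *Let $a,b\ge1$ and $j=a+b$. As an $n^a\times n^b$ matrix, $\kappa_j$ has operator norm at most $a!\,b!\,2^j\beta^{j/2}$.*

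For a compact convex set $Z$, write $h_Z(\theta)=\max_{z\in Z}\theta^{\mathrm T}z$. Its Gaussian width is $w(Z)=\mathbb Eh_Z(g)$, where $g$ is a standard Gaussian vector. Lemma 4 gives a set of small width that reaches an approximate median in every direction.

**Lemma 4.** *For every $\delta\in(0,1/2)$ there are $d$ and $C$, depending only on $\delta$, with the following property. For every $X$ as above there is a compact convex set $Z\ni0$ such that $w(Z)\le C\beta^{d/2}\sqrt{\ln n}$ and*
$$\Pr\{\theta^{\mathrm T}X\ge h_Z(\theta)\}\le\tfrac12+\tfrac\delta2\qquad\text{for all unit vectors }\theta.$$

### 6.1. Some known facts

**Fact 1** [18]. Marginals, convolutions and normalized restrictions to convex sets of log-concave densities are log-concave. If a real random variable $Y$ has a log-concave density, then $u\mapsto-\ln\Pr\{Y\ge u\}$ is convex.

**Fact 2** [5], [12, Section 5]. If a real random variable $Y$ has a log-concave density, then $\Pr\{Y\ge\mathbb EY\}\ge1/e$. If it also has mean $0$ and variance $1$, its density is at most $1$ and $\Pr\{|Y|\ge u\}\le e^{1-u}$.

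**Fact 3** [4]. For a probability measure $\mu$ on $\mathbb R^n$ and $0<\alpha<1$, there is a family $\mathcal H$ of at most $e(n+2)(2e/\alpha)^{n+1}$ closed halfspaces such that every closed halfspace differs from one of them by a set of measure at most $\alpha$.

**Fact 4** [9]. The Poincaré constant of an isotropic log-concave measure on $\mathbb R^n$, $n\ge2$, is $O(\ln n)$.

**Fact 5** [21, Theorem 4.1.1]. Let $M_i$ be $p_1\times p_2$ matrices and let $g_i$ be independent standard Gaussians. Put $v=\max\{\|\sum M_iM_i^{\mathrm T}\|,\|\sum M_i^{\mathrm T}M_i\|\}$. Then $\mathbb E\|\sum g_iM_i\|\le\sqrt{2v\ln(p_1+p_2)}$.

**Fact 6** (Sudakov; see [23, Section 7.4]). A compact convex set $Z$ can be covered by $\exp(O(w(Z)^2/r^2))$ balls of radius $r$.

**Fact 7.** If $a$ is uniform on the unit sphere of a $D$-dimensional subspace, then $\mathbb E(u^{\mathrm T}a)^2\le|u|^2/D$ and $\mathbb Ee^{u^{\mathrm T}a}\le e^{|u|^2/(2D)}$. This follows by comparing even moments with those of a Gaussian. Consequently $\Pr\{u^{\mathrm T}a\ge s\}\le e^{-Ds^2/(2|u|^2)}$ for $s>0$.

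### 6.2. Proofs of Lemmas 1 to 4

The first proof uses an entropy argument of Cover and Zhang [20]. Its last step is a form of the known comparison between depth and the Cramér transform; see [2].

**Proof of Lemma 1.** Let $X_1,\dots,X_q$ be the samples, let $S_j=X_1+\dots+X_j$, and let $f_j$ be the density of $S_j$. These densities are log-concave, so their differential entropies $h(S_j)$ are finite.

Given $S_q=s$, the density of $X_1$ is
$$p_s(x)=f_1(x)f_{q-1}(s-x)/f_q(s).$$
By symmetry its mean is $s/q$ for almost every $s$. Let $D(s)=\int p_s\ln(p_s/f_1)\ge0$. Then
$$\mathbb ED(S_q)=h(S_q)-h(S_{q-1}).$$

The vector $W=\frac{q-1}{q}S_q$ is the average of the $q$ vectors $S_q-X_i$, each of which has density $f_{q-1}$. By Gibbs' inequality and the convexity of $-\ln f_{q-1}$,
$$h(W)\le\mathbb E[-\ln f_{q-1}(W)]\le h(S_{q-1}).$$
Since $h(W)=h(S_q)-n\ln\frac q{q-1}$, we get $\mathbb ED(S_q)\le n/(q-1)$. By Markov's inequality,
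$$\Pr\{D(S_q)\le2n/(q-1)\}\ge\tfrac12. \tag{6.1}$$

Now let $H=\{x:a^{\mathrm T}x\ge b\}$ be any halfspace containing $s/q$, and put $\psi(u)=-\ln\nu\{x:a^{\mathrm T}x\ge u\}$. This function is nondecreasing and convex. Under $\nu$ the variable $\psi(a^{\mathrm T}x)$ is exponential with mean $1$, so $\mathbb E_\nu e^{\psi(a^{\mathrm T}x)/2}=2$.

For any nonnegative $G$, Gibbs' inequality gives $\mathbb E_{p_s}G\le D(s)+\ln\mathbb E_\nu e^G$. Together with Jensen's inequality this yields
$$\ln\frac1{\nu(H)}=\psi(b)\le\psi(a^{\mathrm T}s/q)\le\mathbb E_{p_s}\psi(a^{\mathrm T}x)\le2D(s)+2\ln2.$$
Hence $d_\nu(s/q)\ge\frac14e^{-2D(s)}$, and (6.1) completes the proof. □

**Proof of Lemma 2.** Let $M=\lfloor2t/\eta\rfloor$, and take $\mathcal H$ from Fact 3 with $\alpha=\varepsilon\eta/(4M)$. Let $\mathcal P$ consist of those intersections of at most $M$ members of $\mathcal H$ that have measure at least $3\varepsilon/4$. We include $\mathbb R^n$ as the empty intersection. Then $|\mathcal P|\le(|\mathcal H|+1)^M$, which gives the stated bound.

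Given $K$, start with $P=\mathbb R^n$ and repeat the following step as long as some $x\notin\operatorname{int}K$ has $d_{\mu_P}(x)\ge\eta/2$. Choose a closed halfspace $H\ni x$ that misses $\operatorname{int}K$, and intersect $P$ with the opposite closed halfspace.

Each step multiplies $\mu(P)$ by at most $1-\eta/2$ and preserves $K\subseteq P$. So there are at most $M$ steps. At the end, $\mu(P)\ge\varepsilon$, and every point of depth at least $\eta/2$ for $\mu_P$ lies in $\operatorname{int}K$.

Replace each halfspace defining $P$ by its approximation in $\mathcal H$, and call the result $P'$. Then
$$\mu(P\triangle P')\le\varepsilon\eta/4\le\eta\mu(P)/4.$$
In particular $\mu(P')\ge\frac34\mu(P)$, so $P'\in\mathcal P$. If $d_{\mu_{P'}}(x)\ge\eta$, then every closed halfspace $H\ni x$ satisfies
$$\mu(P\cap H)\ge\eta\mu(P')-\tfrac\eta4\mu(P)\ge\tfrac\eta2\mu(P).$$
Thus $x\in\operatorname{int}K$. □

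**Proof of Lemma 3.** Define the Appell polynomials $A_a(x)$, whose values are symmetric tensors of order $a$, by
$$e^{\theta^{\mathrm T}x-\Lambda(\theta)}=\sum_{a\ge0}\langle A_a(x),\theta^{\otimes a}\rangle.$$
Since $X$ is bounded, all series below converge near the origin. We have $A_0=1$ and $\mathbb EA_a(X)=0$ for $a\ge1$.

Let $U$ be a symmetric tensor with slices $U_i$, so that $\sum_i|U_i|^2=|U|^2$. Differentiating the series in $x_i$ gives $\partial_i\langle A_a,U\rangle=\langle A_{a-1},U_i\rangle$. The Poincaré inequality and induction on $a$ now give
$$\mathbb E\langle A_a(X),U\rangle^2\le\beta^a|U|^2.$$
The same bound holds for nonsymmetric $U$, because symmetrization is an orthogonal projection. By the Cauchy–Schwarz inequality, the $n^a\times n^b$ matrix $G_{ab}=\mathbb E[A_a(X)\otimes A_b(X)]$ has norm at most $\beta^{(a+b)/2}$.

Multiplying two copies of the series and taking expectations, we obtain
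$$\Lambda(\theta+\zeta)-\Lambda(\theta)-\Lambda(\zeta)=\ln\Big(1+\sum_{a,b\ge1}G_{ab}(\theta^{\otimes a},\zeta^{\otimes b})\Big).$$
Compare the terms of degree $a$ in $\theta$ and degree $b$ in $\zeta$. On the left we get $\kappa_j(\theta^{\otimes a},\zeta^{\otimes b})/(a!\,b!)$. On the right we get at most $2^j$ terms of the form
$$\pm\frac1l\,(G_{a_1b_1}\otimes\dots\otimes G_{a_lb_l})(\theta^{\otimes a},\zeta^{\otimes b}),\qquad\sum a_i=a,\quad\sum b_i=b.$$
Each of these Kronecker products has norm at most $\beta^{j/2}$.

Tensor powers span the symmetric tensors, so the identity extends to all pairs of symmetric tensors. The form $\kappa_j$ is unchanged when its two arguments are symmetrized. The bound follows. □

The next proof shows that the directions with markedly non-Gaussian marginals are all detected by one small set. That such directions are rare is the subject of Klartag's central limit theorem [8].

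**Proof of Lemma 4.** There are $d\ge3$ and $\alpha>0$, depending only on $\delta$, with the following property. If a bounded real random variable $Y$ has mean $0$, variance $1$, and cumulants of orders $3,\dots,d$ at most $\alpha$ in absolute value, then $\Pr\{Y\ge0\}\le\frac12+\frac\delta2$. Otherwise there would be a sequence of counterexamples whose moments all converge to Gaussian moments. That sequence would converge in distribution to a Gaussian, which is a contradiction.

Let $z_j(\theta)=\kappa_j(\theta,\dots,\theta,\cdot)\in\mathbb R^n$, and put
$$Z=\operatorname{conv}\{\pm(2/\alpha)\,z_j(\theta):\ |\theta|=1,\ 3\le j\le d\}.$$
The $j$th cumulant of $\theta^{\mathrm T}X$ is $\theta^{\mathrm T}z_j(\theta)$. If all of these are at most $\alpha$ in absolute value, the required probability bound follows from $h_Z(\theta)\ge0$. Otherwise $h_Z(\theta)\ge2$, and Chebyshev's inequality bounds the probability by $1/4$.

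To bound the width, fix $j$. Let $M_i$ be the $n\times n^{j-2}$ matrix obtained from $\kappa_j$ by setting one index equal to $i$. Then
$$\sup_{|\theta|=1}|g^{\mathrm T}z_j(\theta)|\le\Big\|\sum_ig_iM_i\Big\|.$$
The numbers $\|\sum M_iM_i^{\mathrm T}\|$ and $\|\sum M_i^{\mathrm T}M_i\|$ are the squared norms of $\kappa_j$ as an $n\times n^{j-1}$ matrix and as an $n^2\times n^{j-2}$ matrix. By Lemma 3 and Fact 5, the expected supremum is $O_j(\beta^{j/2}\sqrt{\ln n})$. Summing over $j$ proves the lemma. □

## 7. A random walk that hides the feasible set

The hard set will be a small ball about the endpoint of a random walk. Each step of the walk creates a wall, which the rest of the walk must not cross. We enforce this by freezing a direction when its wall comes near, as in the partial coloring method of Lovett and Meka [13].

Fix integers $N$ and $E$ with $1\le N\le n/8$ and $E\ge1$. Put $\ell_e=16^{-e}$. The walk starts at the origin and runs through epochs $e=0,\dots,E-1$.

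A *step* in epoch $e$ moves the current point $y$ to $y+\ell_ea$. The direction $a$ is a uniformly random unit vector orthogonal to the earlier directions of this epoch and to the directions of all frozen walls. The step creates a *wall* with direction $a$, whose *slack* at a point $x$ is
$$a^{\mathrm T}(x-y)-\ell_e/2.$$

No wall is frozen at the start of an epoch. A wall from an earlier epoch becomes frozen, for the rest of the current epoch, when its slack at the current point is at most $3/4$ of its slack at the start of the epoch.

The epoch ends after $N$ steps, or earlier if more than $n/4$ walls are frozen. Every direction is therefore drawn from a subspace of dimension at least $n/2$. Let $x^*$ be the endpoint of the walk.

**Lemma 5.**

(a) *Every wall has slack at least $8\ell_E$ at $x^*$.*

(b) *With probability at least $14/15$, the walk has at least $NE/2$ steps.*

(c) *Condition on the walk up to a point $y$ from which a step of epoch $e$ is about to be taken. For every unit vector $u$ and every $m>0$,*
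$$\Pr\{u^{\mathrm T}(x^*-y)\ge\ell_e\sqrt{6Nm/n}\}\le e^{-m}.$$

**Proof.** (a) We claim that at the start of epoch $e$, a wall created $j\ge1$ epochs earlier has slack
$$s\ge8^j\ell_e. \tag{7.1}$$
During the epoch of its creation the slack does not change after the creating step. So for $j=1$ it equals $\ell_{e-1}/2=8\ell_e$.

Suppose (7.1) holds. One step changes the slack by at most $\ell_e\le s/8$, and the slack of a frozen wall is constant. The slack therefore stays above $\frac34s-\frac18s\ge s/2$ throughout the epoch. Since $s/2\ge8^{j+1}\ell_{e+1}$, the claim follows by induction. Taking $e=E$ proves (a).

(b) Condition on the walk before epoch $e$. The changes in the slack of an old wall are martingale differences, each with conditional variance at most $2\ell_e^2/n$ by Fact 7. If the wall is frozen, its slack has fallen by at least $s/4$ at the end of the epoch. By (7.1) and Chebyshev's inequality, a wall of age $j$ is frozen with probability at most $32N/(64^jn)$.

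There are at most $N$ walls of each age. The expected number of frozen walls is thus at most $32N^2/(63n)\le n/126$, and the epoch ends early with probability less than $1/30$. By Markov's inequality, the probability that more than half of the epochs end early is at most $1/15$.

(c) Pad each epoch to length $N$ with zero steps. Applying Fact 7 to the remaining steps one at a time, we get for every $\xi>0$
$$\mathbb Ee^{\xi u^{\mathrm T}(x^*-y)}\le\exp\Big(\frac{\xi^2N}{n}\sum_{e'\ge e}\ell_{e'}^2\Big)\le\exp\Big(\frac{\xi^2}{2}\cdot\frac{3N\ell_e^2}{n}\Big).$$
The Chernoff bound gives (c). □

## 8. Proofs of the theorems

**Proof of Theorem 2.** Put $\varepsilon=e^{-t}$ and $\eta=\frac14e^{-4n/(q-1)}$, and take $\mathcal P$ from Lemma 2.

Fix $P'\in\mathcal P$ and draw $q$ samples from $\mu$. With probability at least $(3\varepsilon/4)^q$ they all lie in $P'$. Given this event, they are independent samples from the log-concave measure $\mu_{P'}$. By Lemma 1, their average has depth at least $\eta$ for $\mu_{P'}$ with overall probability at least
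$$p=\tfrac12(3\varepsilon/4)^q.$$

Take at least $k_0=\lceil(1+\ln|\mathcal P|)/p\rceil$ independent averages. With probability at least $1-|\mathcal P|e^{-pk_0}\ge1-1/e$, they include such a deep point for every $P'\in\mathcal P$. By Lemma 2 they then form an $\varepsilon$-net.

Finally,
$$\ln k_0=O\Big(qt+\frac n{q-1}+\ln n\Big)=O(\sqrt{nt}+t),$$
because $qt\le2t+\sqrt{nt}$ and $n/(q-1)\le\sqrt{nt}$.

The converse follows the idea of [14]. Let $Q$ be an $e^{-t}$-net for the Gaussian measure, with $|Q|=k$. Parallel hyperplanes through its points leave an open slab of measure at least $1/(k+1)$. Hence $k+1>e^t$, which suffices when $t\ge n$.

Now let $10\le t\le n$, and suppose that $\ln(2k)\le\sqrt{nt}/8$. Put $R^2=2(t+\ln k)$. The halfspaces $\{x:z^{\mathrm T}x\ge|z|^2\}$, for $z\in Q$ with $|z|>R$, have total measure at most $e^{-t}$. Since $2R^2\ln(2k)/n\le t$, Fact 7 gives a unit vector $a$ with $a^{\mathrm T}z\le\sqrt t$ for all other $z\in Q$.

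The set $\{x:a^{\mathrm T}x>\sqrt t\}$ has measure at least $2e^{-t}$. Removing the halfspaces above leaves a convex set of measure at least $e^{-t}$ that misses $Q$. This contradiction proves the converse. □

**Proof of Theorem 1(a).** Let $c>0$ be a constant with $C_0(\sqrt c+c)\le1$ and $c<1$. If $c\varphi\ge1$, take $t=c\varphi$. Then $\sqrt{nt}\le\sqrt c\,\ln k$ and $t\le c\ln k$. Theorem 2 supplies nets with at most $k$ points, and (2.1) gives the result.

If $c\varphi<1$, test only the centroid. By Fact 2 this takes $O(nL)=O(nL/\varphi)$ rounds. □

**Proof of Theorem 1(b).** Put $m=\ln k+3\sqrt n$. For large $n$,
$$knL\,e^{-m}\le ne^{-2\sqrt n}\le1/100. \tag{8.1}$$

We choose $S$ at random, independently of the algorithm, and prescribe a *provisional answer* $v$ for each test point $z$ and each round. Call it *good* if $v^{\mathrm T}x>v^{\mathrm T}z$ for all $x\in S$. A good answer is correct and implies $z\notin S$.

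The oracle gives the provisional answer when it is good, and any correct answer otherwise. We analyze the run in which the algorithm always receives the provisional answers. It agrees with the true run as long as those answers are good.

*Case 1.* $m\le n/20$. Run the walk of Section 7 with
$$N=\Big\lfloor\frac{n^2}{384m^2}\Big\rfloor,\qquad E=\lfloor L/8\rfloor.$$
Then $1\le N\le n/8$. Let $S=B(x^*,r)$ with $r=\ell_E/n$. Since $n\le2^{L/2}$, we have $r\ge2^{-L}$. Since $|x^*|\le2N$, we have $S\subseteq B(0,n)\subseteq B(0,2^L)$.

Suppose the $j$th step of the walk belongs to epoch $e$, starts at $y$ and has direction $a$. Put $R=2\ell_e\sqrt{6Nm/n}$. The provisional answer to $z$ in round $j$ is
$$v=\begin{cases}y-z&\text{if }|z-y|>R,\\ a&\text{if }|z-y|\le R.\end{cases}$$
The test points of round $j$ depend only on the algorithm's random bits and the first $j-1$ steps. Condition on these, and consider one test point $z$.

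If $|z-y|>R$, let $u=(z-y)/|z-y|$. By Lemma 5(c), $u^{\mathrm T}(x^*-y)<R/2$ except with probability $e^{-m}$. Since $r\le R/2$, every $x\in S$ then satisfies
$$u^{\mathrm T}(x-y)<R<u^{\mathrm T}(z-y),$$
and the answer is good.

If $|z-y|\le R$, Fact 7 gives
$$\Pr\{a^{\mathrm T}(z-y)\ge\ell_e/2\}\le\exp\Big(-\frac{n\ell_e^2}{16R^2}\Big)=\exp\Big(-\frac{n^2}{384Nm}\Big)\le e^{-m}.$$
By Lemma 5(a), every $x\in S$ satisfies $a^{\mathrm T}(x-y)>\ell_e/2$. So this answer too is good except with probability $e^{-m}$.

The walk has at most $nL$ steps. By (8.1) and Lemma 5(b), with probability at least $1-\frac1{100}-\frac1{15}>\frac9{10}$ the algorithm does not finish within $NE/2$ rounds. In this case $\ln k\le n$, so $m^2\le16n\varphi$. Hence
$$NE/2=\Omega(n^2L/m^2)=\Omega(nL/\varphi).$$

*Case 2.* $m>n/20$. For large $n$ this implies $\ln k\ge n/40$, and hence $m=O(\varphi)$. Put
$$\lambda=3e^{m/n},\qquad T=\lfloor L\ln2/\ln\lambda\rfloor.$$
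Let $y_0=0$. For $1\le j\le T$, choose $y_j$ uniformly in $B(y_{j-1},\lambda^{1-j})$. Let $S=B(y_T,\lambda^{-T})$. Its radius is at least $2^{-L}$, and summing a geometric series shows that
$$S\subseteq B(y_j,\tfrac32\lambda^{-j})\qquad(0\le j\le T).$$

The provisional answer to $z$ in round $j$ is $y_j-z$. It is good unless $|y_j-z|\le\frac32\lambda^{-j}$, which has conditional probability at most $(3/(2\lambda))^n\le e^{-m}$. By (8.1), with probability at least $99/100$ the algorithm does not finish within $L\ln2/\ln\lambda$ rounds. Since $\ln\lambda=O(m/n)$, this number is $\Omega(nL/\varphi)$.

In both cases, averaging gives a fixed set $S$ and a fixed rule for the answers that satisfy the stated probability bound. A deterministic algorithm can be modified to reuse its earlier answer whenever it repeats a test point. The answers in its run then depend on the point alone, and they extend to an ordinary oracle for $S$. □

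**Proof of Theorem 3.** The statement is affine invariant. We may therefore assume that a uniform point $X$ of $P$ is isotropic. Let $\mu$ be its law.

(a) Take $Z$ from Lemma 4 and put $\lambda=\delta/6$. Let $Q$ be the set of centers of a smallest cover of $Z$ by balls of radius $\lambda/12$. By Facts 4 and 6,
$$\ln|Q|=O_\delta(\beta^d\ln n)=O_\delta((\ln n)^{d+1}).$$

Let $K\subseteq P$ be convex with $\mu(K)>1/2+\delta$. We may assume that $K$ is closed. Let $b$ be its centroid. For a unit vector $\theta$ we have $|\theta^{\mathrm T}b|\le\mu(K)^{-1/2}\le\sqrt2$.

Under $\mu_K$, the variable $\theta^{\mathrm T}x$ has density at most $2$, and it is at least its mean with probability at least $1/e$, by Fact 2. So $K$ extends at least $1/(2e)>1/6$ beyond $b$ in every direction, and $B(b,1/6)\subseteq K$.

Put $K'=(1-\lambda)K+\lambda b$. The ball of radius $\lambda/6$ about any point of $K'$ lies in $K$. Thus $Q$ meets $\operatorname{int}K$ if $K'$ meets $Z$.

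Suppose $K'$ does not meet $Z$. Then some unit vector $\theta$ satisfies $\theta^{\mathrm T}x\ge h_Z(\theta)\ge0$ on $K'$. For $x\in K$ it follows that
$$\theta^{\mathrm T}x\ge\frac{h_Z(\theta)-\sqrt2\,\lambda}{1-\lambda}\ge h_Z(\theta)-3\lambda.$$
The density of $\theta^{\mathrm T}X$ is at most $1$. Lemma 4 therefore gives $\mu(K)\le\frac12+\frac\delta2+3\lambda=\frac12+\delta$, a contradiction.

(b) Let $|Q|=k$, and put
$$R=1+\ln(2k/\delta),\qquad s=R\sqrt{2\ln(4k)/n}.$$
By Fact 2, the halfspaces $\{x:z^{\mathrm T}x>|z|^2\}$, for $z\in Q$ with $|z|>R$, have total measure at most $\delta/2$. By Fact 7, there is a unit vector $a$ with $|a^{\mathrm T}z|\le s$ for all other $z\in Q$.

The slab $\{x:|a^{\mathrm T}x|<s\}$ has measure at most $2s$. After changing the sign of $a$ if necessary, the set $P\cap\{x:a^{\mathrm T}x\ge s\}$ has measure at least $1/2-s$. Remove the halfspaces above from this set, and call the result $K$.

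Then $\operatorname{int}K$ misses $Q$, and $\mu(K)\ge1/2-s-\delta/2$. If $C_\delta$ is large enough, the conditions $n\ge C_\delta$ and $\ln k\le n^{1/3}/C_\delta$ give $s\le\delta/2$. This proves (b). □
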